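# The Exact High-SNR Error Exponent of Sub-Nyquist AFDM Sensing with Contiguous Pilots and Long Delay-Doppler Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sampling rate of the de-chirping receiver for affine frequency division multiplexing (AFDM), whose pilots occupy one interval covering a fraction $\rho$ of the subcarriers. The channel is on-grid and doubly sparse, with Gaussian gains and unknown support. Along each delay-Doppler ridge of the chirp, paths are active independently with probability $p$. We show that the best mean squared error is $\mathrm{SNR}^{-\min\{1,\theta\}+o(1)}$ for an explicit $\theta=\theta(p,\rho)$. The lower bound holds for all pilots in the interval and all estimators, provided the ridges are longer than a large multiple of $\log\mathrm{SNR}$. Equally spaced pilots attain it, provided the frame is long enough to avoid aliasing along a ridge. In this regime the exponent equals one exactly when $\rho$ reaches a closed-form threshold $\rho^*(p)$, which behaves as $2\sqrt p$ for small $p$.

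## I. Introduction

Delay-Doppler sparsity suggests that a radar receiver could sample far below the bandwidth of its waveform. Benzine, Bemani, Ksairi and Slock [1] proposed to achieve this with AFDM [3]. Their analysis, extended in [2], uses a number of measurements within logarithmic factors of the number of paths. They then gather all pilots and guards in one interval, so that a de-chirping mixer followed by a slow sampler can acquire these measurements.

These two steps ask for different pilot positions. The first invokes the restricted isometry property of *randomly chosen* Fourier rows, whereas an interval gives *consecutive* rows. Since a chirp couples delay with Doppler (see, e.g., [4]), consecutive rows leave a super-resolution problem along each coupling ridge. The rate that this receiver needs is therefore not determined by [1], [2]. Later work on AFDM sensing has addressed other questions, such as unknown sparsity levels [5] and delay-Doppler Fisher information [6].

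Super-resolution is well understood for worst-case sparse supports [7], [8], for separated nodes [9], and for prescribed clusters [10]–[12]. For random subsets of a grid, the severe noise amplification of low-pass Fourier frames was observed in [13]. By contrast, i.i.d. Gaussian measurements give an error proportional to $1/\mathrm{SNR}$ at every rate above the density $p$ [14]. To our knowledge, neither the error exponent nor the corresponding threshold was known for consecutive Fourier rows and a random support.

### A. Contributions

I) A finite-size lower bound on the error is proved for all contiguous pilots under a random on-grid model that includes the Type-1 and Type-2 channels of [1]. II) For long, alias-free ridges, its exponent is matched by an estimator that does not know the support. III) This gives the minimal rate for an error of $\mathrm{SNR}^{-1+o(1)}$ in that regime. IV) The same exponent is shown to govern the smallest singular value of a Vandermonde matrix with random on-grid nodes.

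The proofs use classical tools for the zeros of band-limited functions [15] and the Stein–Weiss argument on conjugates of indicator functions [16]. The estimator is in the spirit of minimum complexity pursuit [17]. The main new step constructs a nulling filter whose noise gain is bounded, with the sharp constant, by the large-deviation cost of the support.

### B. Notations

We write $\mathsf e(x)=e^{\imath2\pi x}$ and $\hat F(f)=\int F(x)\mathsf e(-fx)\,dx$. Logarithms are natural. The integers from $a$ to $b$ form the set $[\![a..b]\!]$. The divergence between two Bernoulli laws is $\mathrm{KL}(\mu\|p)$, and $\operatorname{osc}u=\sup u-\inf u$.

## II. Background: AFDM

Let the frame length $N$ be even and the chirp rate be $c_1=P/(2N)$, with $P$ a positive integer. Negative rates are symmetric. The phases due to the second AFDM parameter $c_2$ are absorbed into the symbols.

Delays lie in $[\![0..L-1]\!]$ and Doppler shifts in $[\![-Q..Q]\!]$. Put $K=2Q+1$. For a pilot vector $\mathbf x$ with $\|\mathbf x\|=1$, the demodulated output is [3]

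$$
y_{k'}=\sum_{l,q}\alpha_{l,q}\,\mathsf e\!\left(c_1l^2-\frac{kl}{N}\right)x_k+w_{k'},\qquad k=(k'-q+Pl)\bmod N. \tag{1}
$$

The noise samples are i.i.d. $\mathcal{CN}(0,\sigma^2)$.

The shifts $q-Pl$ lie among $D\triangleq(L-1)P+K$ consecutive integers. A *ridge* is a set of all grid points with the same shift. It has the form $\{(l+j,q+Pj)\}_j$ and contains at most $n_{\rm r}\triangleq\min\{L,\lceil K/P\rceil\}$ points.

## III. System model

### A. Doubly sparse channels

**Assumption 1.** We have $\alpha_{l,q}=I_{l,q}\gamma_{l,q}$, where the gains $\gamma_{l,q}$ are i.i.d. $\mathcal{CN}(0,1)$. The gains, the indicators and the noise are independent of one another. On each ridge, the $I_{l,q}$ are i.i.d. $\mathrm{Bernoulli}(p)$ with $0<p<1$.

Different ridges may be dependent. The points of a ridge have distinct delays and distinct Doppler shifts. Hence the Type-1 and Type-2 models of [1], with independent delay and Doppler indicators, satisfy the assumption with $p=p_{\rm d}p_{\rm D}$.

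We set $\mathsf{snr}=1/\sigma^2$ and measure performance by the minimum mean squared error per path,

$$
\mathsf{mmse}\triangleq\frac{1}{pLK}\,\mathbb E\big\|\boldsymbol\alpha-\mathbb E[\boldsymbol\alpha\mid\mathbf y]\big\|^2 .
$$

### B. Contiguous pilots

**Definition 1.** A pilot is *$\rho$-contiguous* if it is supported in a cyclic interval of at most $\rho N$ indexes. The *comb pilot* has $N_{\rm p}=\lfloor\rho N/D\rfloor$ equal non-zero entries, spaced $D$ apart.

The pilots of the sub-Nyquist receiver of [1] are $\rho$-contiguous, where $\rho$ is the ratio of its sampling rate to the bandwidth. The echoes of the comb pilot lie in $N_{\rm p}D\le\rho N$ consecutive outputs. Our lower bounds let the receiver see all $N$ outputs, while our estimator uses only these $N_{\rm p}D$.

## IV. Estimation limits with contiguous pilots

### A. A finite-size lower bound

Let $g(x)=\operatorname{arccosh}(1/|x|)$ for $0<|x|\le1$. With i.i.d. $\xi_j\sim\mathrm{Bernoulli}(p)$, define

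$$
Y_R=\sum_{0<|j|<R}\xi_j\,g(j/R)-\pi\rho R .
$$

**Proposition 1 (All contiguous pilots).** *Under Assumption 1, for every $\rho$-contiguous pilot and every integer $1\le R\le\frac14\min\{L,K/P\}$,*

$$
\mathsf{mmse}\ge\frac{1}{4(2R+1)}\max\left\{\mathbb E\,\frac{1}{1+\mathsf{snr}\,e^{-2Y_R}},\ \frac{p^R}{1+\mathsf{snr}\,(\pi\rho)^{2R}}\right\}. \tag{2}
$$

*Proof.* See Appendix A. ∎

### B. The exact exponent

For $\vartheta>0$, define

$$
\lambda_\vartheta(t)=\frac{pe^{2\vartheta t}}{1-p+pe^{2\vartheta t}},\qquad
\rho_\vartheta(p)=\frac2\pi\int_0^\infty\frac{\lambda_\vartheta(t)}{\cosh t}\,dt. \tag{3}
$$

As $\vartheta$ runs over $(0,\infty)$, $\rho_\vartheta(p)$ increases continuously and strictly from $p$ to $1$. For $p<\rho<1$, let $\theta=\theta(p,\rho)$ be the unique solution of $\rho_\theta(p)=\rho$. For $\rho\le p$, put $\theta=0$.

**Theorem 1 (Error exponent).** *Fix $p,\rho\in(0,1)$ and $\epsilon>0$, and let $\bar\theta=\min\{1,\theta(p,\rho)\}$. There is $A_0=A_0(p,\rho,\epsilon)$ such that the following hold under Assumption 1 whenever $\mathsf{snr}\ge A_0$.*

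*(a) If $\min\{L,K/P\}\ge A_0\log\mathsf{snr}$, every $\rho$-contiguous pilot has $\mathsf{mmse}\ge\mathsf{snr}^{-\bar\theta-\epsilon}$.*

*(b) If $N/D\ge n_{\rm r}+A_0\log\mathsf{snr}$, the comb pilot has $\mathsf{mmse}\le\mathsf{snr}^{-\bar\theta+\epsilon}$.*

*Part (a) remains true if the support is revealed to the receiver.*

*Proof.* Part (a) is proved in Appendix A, and part (b) in Appendices B and C. ∎

The two conditions can hold together in a compressive setting. For example, fix the SNR, let $L=K\to\infty$ and take $P=\lceil\sqrt K\rceil$. Both then hold for a suitable $N=(1+o(1))LK$. When both hold, neither optimized pilot values nor knowledge of the support improves the exponent.

### C. Conditioning on the realized support

With the comb pilot, each ridge is observed through a Vandermonde matrix with node spacing $1/N'$, where $N'=N/D$. The next result gives a meaning to all positive values of $\theta$, including those above one.

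**Theorem 2 (Random on-grid Vandermonde matrices).** *Fix $0<p<\rho<1$. Let $S\subset[\![1..n]\!]$ contain each point independently with probability $p$. For real $N'\ge2n$ and $N_{\rm p}=\lfloor\rho N'\rfloor$, let*

$$
\mathbf V=N_{\rm p}^{-1/2}\,[\mathsf e(-ij/N')]_{0\le i<N_{\rm p},\,j\in S}.
$$

*Then $\log\sigma_{\min}^2(\mathbf V)/\log n\to-1/\theta(p,\rho)$ in probability as $n\to\infty$.*

*Proof.* See Appendix D. ∎

Thus, at any fixed rate in $(p,1)$, restricted isometry fails on long ridges even for the support that actually occurs.

## V. Application to sub-Nyquist radar

**Corollary 1 (Minimal sampling rate).** *Under the conditions of both parts of Theorem 1, an error of $\mathsf{snr}^{-1+o(1)}$ is achievable with $\rho$-contiguous pilots if and only if*

$$
\rho\ \ge\ \rho^*(p)\triangleq\frac{\frac4\pi\sqrt{p(1-p)}\,\arccos\sqrt p-p}{1-2p}. \tag{4}
$$

*The value at $p=\frac12$ is $\frac12+\frac1\pi$. As $p\to0$, $\rho^*(p)\sim2\sqrt p$.*

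*Proof.* The condition is $\rho\ge\rho_1(p)$. Substituting $s=e^{-t}$ in (3) gives

$$
\rho_\vartheta(p)=\frac{4p}{\pi}\int_0^1\frac{ds}{(1+s^2)\,(p+(1-p)s^{2\vartheta})}. \tag{5}
$$

For $\vartheta=1$, partial fractions give (4). ∎

The chirp rate prescribed in [1] satisfies $P\le\lceil pK\rceil$. It can give ridges of length only about $1/p$, which Theorem 1(a) does not cover at fixed $p$. Proposition 1 still applies.

**Corollary 2 (The chirp rate of [1]).** *Suppose Assumption 1 holds, $L,K\ge1/p$ and $P\le\lceil pK\rceil$. Let $p\to0$. Every $\rho$-contiguous pilot satisfies the following.*

*(a) If $\rho\le p^{1-o(1)}$ and $\mathsf{snr}=p^{-2R}$ for a fixed integer $R\ge1$, then $\mathsf{mmse}\ge\mathsf{snr}^{-1/2-o(1)}$.*

*(b) If $\rho\le(2-\epsilon)\sqrt p$ for a fixed $\epsilon>0$, then for all small $p$,*

$$
\liminf_{\mathsf{snr}\to\infty}\ \mathsf{snr}\cdot\mathsf{mmse}\ge e^{\epsilon/(2\sqrt p)}.
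$$

*Proof.* We have $K/P\ge1/(2p)$. Part (a) follows from the second term in (2). For (b), take $R=\lfloor1/(8p)\rfloor$ in the first term and use inequality (7) of Appendix A with $\vartheta=1$. The lower limit is at least

$$
\frac{e^{2\pi(\rho^*(p)-\rho)R}}{4(2R+1)(2eR)^4}\ \ge\ e^{(\pi/4-o(1))\epsilon/\sqrt p}. \qquad ∎
$$

The sampling rate proposed in [1] falls under (a) when $N\ge LK$ and $L,K$ are polynomial in $1/p$.

## VI. Numerical results

At $\vartheta=\frac12$, formula (5) gives

$$
\rho_{1/2}(p)=\frac{4p}{\pi}\cdot\frac{(1-p)\log\frac{1}{\sqrt2\,p}+\frac{\pi p}{4}}{p^2+(1-p)^2}\ \sim\ \frac4\pi\,p\log\frac1p .
$$

A rate of the familiar order $p\log(1/p)$ therefore yields an exponent of only about one half. Table I evaluates the two closed forms.

**Table I.** Fraction of the Nyquist rate needed for a given exponent, in the regime of Theorem 1.

| $p$ | 0.001 | 0.01 | 0.04 | 0.08 |
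|---|---|---|---|---|
| Exponent $1/2$ | 0.0084 | 0.055 | 0.154 | 0.247 |
| Exponent $1$ | 0.061 | 0.180 | 0.328 | 0.433 |

The last two densities are those simulated in [1], which reports $\rho=3.45/30=0.115$. Its ridges have at most 15 points, so the table does not contradict those simulations. It shows that on long ridges the same rate gives an exponent below $1/2$.

## VII. Conclusions

For random on-grid channels with long, alias-free ridges, we determined the error exponent of AFDM sensing with contiguous pilots at every sub-Nyquist rate. Full noise robustness, in the sense of exponent one, requires a fraction $\rho^*(p)\sim2\sqrt p$ of the Nyquist rate. The estimator attaining the exponent searches exhaustively over local supports, and we do not know whether thresholding algorithms can match it. The lower bounds do not restrict scattered pilots or designs with several chirp rates.

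## Appendix A: Proofs of Proposition 1 and Theorem 1(a)

**Lemma 1.** *Let $B$ be a set of non-zero integers in $(-R,R)$, and let $\mathcal J$ be a closed interval of length $\rho$. There are coefficients $c_j$ such that*

$$
\sup_{f\in\mathcal J}\Big|1+\sum_{j\in B}c_j\mathsf e(-jf)\Big|\le\exp\Big(\pi\rho R-\sum_{j\in B}g(j/R)\Big).
$$

*Proof.* Translating $\mathcal J$ only changes the phases of the $c_j$, so take $\mathcal J=[-\rho/2,\rho/2]$. By Hahn–Banach, the minimum of the left side equals $|F(0)|$ for some $F(z)=\int_{\mathcal J}\mathsf e(-zf)\,d\omega(f)$ vanishing on $B$, where $\omega$ has total variation at most one. In particular $|F(z)|\le e^{\pi\rho|\operatorname{Im}z|}$.

On the plane slit along the real rays $|x|\ge R$, we have

$$
2\big(\operatorname{Re}\sqrt{R^2-z^2}\big)^2=|R^2-z^2|+R^2-\operatorname{Re}z^2\ge2(\operatorname{Im}z)^2 .
$$

Hence $F(z)\exp(-\pi\rho\sqrt{R^2-z^2})$ has modulus at most one there. The map $z=2Rs/(1+s^2)$ carries the unit disc onto this domain, and the preimage of $j$ has modulus $e^{-g(j/R)}$. Jensen's inequality for bounded analytic functions now gives $|F(0)|e^{-\pi\rho R}\le\prod_{j\in B}e^{-g(j/R)}$. ∎

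### Proof of Proposition 1

To estimate the gains on a ridge, reveal all indicators and all gains off that ridge. This cannot increase the error. After a change of phases, (1) shows that the active gains have posterior covariance $\boldsymbol\Sigma=(\mathbf I+\mathsf{snr}\,\mathbf G)^{-1}$, where

$$
\mathbf c^{\rm H}\mathbf G\mathbf c=\sum_k|x_k|^2\Big|\sum_jc_j\mathsf e(-jk/N)\Big|^2\le\sup_{f\in\mathcal J}\Big|\sum_jc_j\mathsf e(-jf)\Big|^2 \tag{6}
$$

for an interval $\mathcal J$ of length $\rho$.

At least $(L-2R)(K-2PR)\ge LK/4$ grid points are centres of a ridge segment $\{(l+j,q+Pj):|j|\le R\}$ inside the grid. Consider one such segment. For a unit vector $\mathbf c$ on its active points, the sum of the posterior variances over the segment is at least

$$
\mathbf c^{\rm H}\boldsymbol\Sigma\mathbf c\ge(1+\mathsf{snr}\,\mathbf c^{\rm H}\mathbf G\mathbf c)^{-1}.
$$

The centre is active with probability $p$. Given this event, we use two test vectors. Each has $c_0=1$, so normalizing it can only decrease (6).

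- Lemma 1 gives $\mathbf c^{\rm H}\mathbf G\mathbf c\le e^{-2Y_R}$, where the $\xi_j$ are the indicators on the segment.
- With probability $p^R$, the points $1,\dots,R$ are all active. The coefficients of $(1-\mathsf e(f_0-f))^R$, with $f_0$ the centre of $\mathcal J$, then give $\mathbf c^{\rm H}\mathbf G\mathbf c\le(\pi\rho)^{2R}$.

Each grid point lies in at most $2R+1$ segments. Summing over centres and dividing by $pLK$ proves (2). ∎

### Proof of Theorem 1(a)

Let $\phi(t)=\log(1-p+pe^{2\vartheta t})$, so that $\phi'=2\vartheta\lambda_\vartheta$. The set $\{g>t\}$ has length $2/\cosh t$. Therefore

$$
\int_{-1}^1\phi(g(x))\,dx=2\pi\vartheta\,\rho_\vartheta(p).
$$

Since $\phi\circ g$ decreases on $(0,1]$, we have $\sum_{j=1}^{R-1}\phi(g(j/R))\ge R\int_{1/R}^1\phi\circ g$. On the omitted range, use $\phi(g(x))\le2\vartheta\log(2/x)$. This gives

$$
\mathbb E\,e^{2\vartheta Y_R}\ge(2eR)^{-4\vartheta}\,e^{2\pi\vartheta(\rho_\vartheta(p)-\rho)R}. \tag{7}
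$$

Suppose $\rho>p$, take $\vartheta=\theta$, and tilt the law by $e^{2\theta Y_R}$. The $\xi_j$ become independent with means $\lambda_\theta(g(j/R))$. As $g$ is square integrable, $Y_R$ has variance $O(R)$. So under the tilted law, $Y_R/R$ converges in probability to

$$
v=\int_{-1}^1g\,\lambda_\theta(g)\,dx-\pi\rho .
$$

Strict convexity gives $t\phi'(t)>\phi(t)$ for $t>0$, and hence $v>0$.

Fix $\eta>0$ and put $R=\lceil(1+\eta)T/v\rceil$. As $T\to\infty$, the event $T\le Y_R\le(1+2\eta)T$ has tilted probability tending to one. Undoing the tilt and using (7), we obtain for large $T$

$$
\mathbb P[Y_R\ge T]\ge e^{-2\theta(1+3\eta)T}. \tag{8}
$$

Take $T=\frac12\log\mathsf{snr}$. For large $A_0$, this $R$ is allowed in (2). With $\eta$ small, we get $\mathsf{mmse}\ge\mathsf{snr}^{-\theta-\epsilon}$.

Revealing the support and all gains but one also gives $\mathsf{mmse}\ge1/(1+\mathsf{snr})$, which covers $\theta>1$. Finally, a $\rho$-contiguous pilot with $\rho\le p$ is $\rho'$-contiguous for every $\rho'>p$, and $\theta(p,\rho')\to0$ as $\rho'\downarrow p$. ∎

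## Appendix B: Construction of the nulling filters

We first construct a density of zeros whose logarithmic potential oscillates little, and then discretize it. For a bounded function $\nu$ on the circle $\mathbb R/\Lambda\mathbb Z$, put

$$
\mathsf k(x)=\log|2\sin(\pi x/\Lambda)|,\qquad u_\nu(x)=\int_0^\Lambda\mathsf k(x-y)\,\nu(y)\,dy .
$$

Comparing Fourier coefficients shows that $u_\nu'=\pi\tilde\nu$, where $\tilde\nu$ is the conjugate function. Adding a constant to $\nu$ does not change $u_\nu$. Define also

$$
\kappa(t)=\frac2\pi\int_t^\infty\frac{ds}{\cosh s}=\frac2\pi\arccos(\tanh t).
$$

**Lemma 2.** *Let $\mathcal A$ be a finite union of arcs of total length $a\Lambda$, with $a<1$, and let $t>0$. There is $\nu$ with $\mathbf 1_{\mathcal A}\le\nu\le1$ almost everywhere, with mean at most $\kappa(t)+a$, and with*

$$
\operatorname{osc}u_\nu\le t\,\Lambda\,\tfrac2\pi\tan\tfrac{\pi a}{2}.
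$$

*Proof.* If $a=0$, take $\nu=0$. Otherwise identify the circle with the boundary of the unit disc. Let $\zeta$ be the analytic function with $\zeta(0)=\imath\pi a$ whose imaginary part is the Poisson integral of $\pi\mathbf 1_{\mathcal A}$.

The map $z\mapsto\cosh(z/2)$ takes the strip $0<\operatorname{Im}z<\pi$ conformally onto the right half-plane minus $[1,\infty)$. Multiplication by $c=\tanh t$ maps that domain into itself. Therefore

$$
\cosh(w/2)=c\cosh(\zeta/2)
$$

defines an analytic function $w$ from the disc into the strip. Set $\nu=\operatorname{Im}w/\pi$ on the boundary.

On $\mathcal A$ the right side is purely imaginary, so $\nu=1$. At the origin, $w(0)=\imath\pi\bar\nu$, where the mean $\bar\nu$ satisfies

$$
\cos\tfrac{\pi\bar\nu}{2}=\cos\tfrac{\pi\kappa(t)}{2}\cos\tfrac{\pi a}{2}\ge\cos\tfrac{\pi(\kappa(t)+a)}{2}.
$$

This proves the bound on the mean. Since $\operatorname{Im}w$ is bounded and $\operatorname{Re}w(0)=0$, we also have $|u_\nu'|=|\operatorname{Re}w|$.

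The function $e^\zeta$ maps the disc into the upper half-plane and has real boundary values $y$. Their distribution is therefore harmonic measure at $e^{\imath\pi a}$, whose density is

$$
\frac{\sin\pi a}{\pi\left[\cos^2\frac{\pi a}{2}\,(y-1)^2+\sin^2\frac{\pi a}{2}\,(y+1)^2\right]}\le\frac{\frac2\pi\tan\frac{\pi a}{2}}{(y-1)^2}. \tag{9}
$$

Write $\chi=\big|\log|y|\big|$ and let $s>0$. The condition $|\operatorname{Re}w|>2s$ means $c\cosh(\chi/2)>\cosh s$ when $y>0$, and $c\sinh(\chi/2)>\sinh s$ when $y<0$. Under the measure $dy/(y-1)^2$, the set $\{\chi>\chi_0\}$ has mass $\coth(\chi_0/2)-1$ on $y>0$ and mass $1-\tanh(\chi_0/2)$ on $y<0$.

With $b=\sqrt{1-c^2}=1/\cosh t$, it follows that

$$
\begin{aligned}
\int_{\mathbb R}\frac{|\operatorname{Re}w|}{(y-1)^2}\,dy
&=2\int_0^\infty\left(\frac{\cosh s}{\sqrt{\sinh^2s+b^2}}-\frac{\sinh s}{\sqrt{\cosh^2s-b^2}}\right)ds\\
&=2\left[\operatorname{arcsinh}\frac{\sinh s}{b}-\operatorname{arccosh}\frac{\cosh s}{b}\right]_0^\infty=2t .
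\end{aligned}
$$

Combining this with (9) and $\operatorname{osc}u_\nu\le\frac12\int_0^\Lambda|u_\nu'|$ proves the lemma. ∎

### The cost of a support

Fix $\vartheta>0$ and $0<\eta<\frac14$ such that $\rho_\vartheta(p)+5\eta\le\rho$. Let $A\ge12/\eta$ be a large constant and let $T\to\infty$. All error terms below are uniform in the sets considered.

Put $h=\lceil\sqrt T\rceil$, and choose a multiple $\Lambda$ of $4h$ in $[AT,2AT]$. Divide $\mathcal I=[\![-\Lambda/2..\Lambda/2-1]\!]$ into cells of $h$ consecutive integers. If $B\subset\mathcal I$ occupies a fraction $\mu_i$ of cell $i$, define its *cost* by

$$
C(B)=h\sum_{i:\,\mu_i>p}\mathrm{KL}(\mu_i\|p).
$$

The cost is monotone in $B$. Adding a point raises it by at most $\log(eh/p)$, because the derivative of $\mathrm{KL}(\mu\|p)$ is at most $\log\frac1{p(1-\mu)}$.

For a Bernoulli set $S$, a given cell has occupancy $\mu$ with probability at most $e^{-h\mathrm{KL}(\mu\|p)}$. Hence

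$$
\mathbb E\,e^{C(S)}\le(h+1)^{\Lambda/h}=e^{o(T)}. \tag{10}
$$

By monotonicity, this still holds if some positions are forced to be inactive.

We also need a taper. Let $J=\lceil2T\rceil$ and

$$
W(x)=\left(\frac{\sin(\pi\eta x/J)}{\pi\eta x/J}\right)^J .
$$

Its spectrum lies in $[-\eta/2,\eta/2]$. For $|x|\ge\Lambda/4$ we have $|W(x)|\le e^{-2T}(\Lambda/4x)^2$. Consequently, for large $T$ and every set $X\subset\mathbb R$ with gaps at least one,

$$
\sum_{x\in X,\ |x|\ge\Lambda/4}|W(x)|\le\Lambda e^{-2T},\qquad\sum_{x\in X}|W(x)|\le\Lambda,\qquad\int|W|\le\Lambda. \tag{11}
$$

**Lemma 3.** *For sufficiently large $A$ and then $T$, the following holds. For every $B\subset\mathcal I$ with $C(B)\le3\vartheta T$ and every $j\in\mathcal I\setminus B$, there is a function $F_{B,j}$ with spectrum in $[-\frac{\rho-\eta}2,\frac{\rho-\eta}2]$ that vanishes on $B$ and satisfies*

$$
|F_{B,j}(x)|\le|W(x-j)|,\qquad|F_{B,j}(j)|\ge e^{-C(B)/(2\vartheta)-\eta T}. \tag{12}
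$$

*Proof. Step 1: a density of zeros.* Regard the cells as arcs of length $h$, and let $\mu$ equal $\mu_i$ on cell $i$. For $p<\lambda<1$, put

$$
\mathcal A_\lambda=\{\mu>\lambda\},\qquad t(\lambda)=\frac1{2\vartheta}\log\frac{\lambda(1-p)}{p(1-\lambda)} .
$$

The function $t(\lambda)$ is both the inverse of $\lambda_\vartheta$ and the derivative of $\mathrm{KL}(\lambda\|p)/(2\vartheta)$. Fubini's theorem therefore gives

$$
p+\int_p^1\kappa(t(\lambda))\,d\lambda=\rho_\vartheta(p),\qquad\int_p^1t(\lambda)\,|\mathcal A_\lambda|\,d\lambda=\frac{C(B)}{2\vartheta}. \tag{13}
$$

For $\lambda>p+\eta$, the fraction $a=|\mathcal A_\lambda|/\Lambda$ is at most $3\vartheta/(A\,\mathrm{KL}(p+\eta\|p))$. Choose $A$ so large that this forces $a\le\eta$ and $\frac2\pi\tan\frac{\pi a}2\le(1+\frac\eta3)a$.

Let $\nu_\lambda$ be the density constructed in Lemma 2 for $(\mathcal A_\lambda,t(\lambda))$, and set

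$$
\nu=p+\eta+\int_{p+\eta}^1\nu_\lambda\,d\lambda .
$$

Then $\mu\le\nu\le1$. By (13), the mean of $\nu$ is at most $\rho_\vartheta(p)+2\eta$, and

$$
\operatorname{osc}u_\nu\le\Big(1+\frac\eta3\Big)\frac{C(B)}{2\vartheta}\le\frac{C(B)}{2\vartheta}+\frac{\eta T}2. \tag{14}
$$

*Step 2: discretization.* Add a non-negative constant below $1/\Lambda$ to $\nu$ so that its mass is an integer $M$. Then $\nu-\mu$ takes values in $[0,2]$ and has mass $M-|B|$.

Going around the circle, place one point each time the integral of $\nu-\mu$ reaches a new positive integer. These points are at least $\frac12$ apart. At most one is closer than $\frac14$ to $j$, and we move it to distance $\frac14$. Let $Z$ be the multiset formed by these points and $B$. It has $M$ elements, and on every arc its count differs from the mass of $\nu$ by at most $2h+3$.

Let $\mathsf k^\flat=\max\{\mathsf k,\mathsf k(\frac14)\}$. Its superlevel sets are arcs and its oscillation is at most $\log2\Lambda$. Integrating the discrepancy bound over the levels gives, for all $x$,

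$$
\Big|\sum_{z\in Z}\mathsf k^\flat(x-z)-\int_0^\Lambda\mathsf k^\flat(x-y)\nu(y)\,dy\Big|\le(2h+3)\log2\Lambda .
$$

The integral here lies between $u_\nu(x)$ and $u_\nu(x)+1$, because $\nu\le2$ and $\int(\mathsf k^\flat-\mathsf k)\le\frac12$.

Put $f(x)=\prod_{z\in Z}2\sin(\pi(x-z)/\Lambda)$. Since $\mathsf k\le\mathsf k^\flat$, with equality at every $j-z$, we obtain

$$
\log\frac{\sup|f|}{|f(j)|}\le\operatorname{osc}u_\nu+O(\sqrt T\log T).
$$

By (14), the function $F_{B,j}(x)=f(x)W(x-j)/\sup|f|$ satisfies (12). It vanishes on $B$, and its spectrum lies in a centred interval of length $M/\Lambda+\eta\le\rho_\vartheta(p)+4\eta\le\rho-\eta$. ∎

## Appendix C: Proof of Theorem 1(b)

If $\rho\le p$, the zero estimate suffices. Otherwise take $0<\vartheta<\bar\theta$ and the parameters of Appendix B, with $T=\log(1/\sigma)$. For large $A_0$, the hypothesis gives $N'=N/D\ge n_{\rm r}+\Lambda$.

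*Step 1: applying the filters.* Fix a grid point, and index its ridge so that this point has index $0$. The pilots are $D$ apart, so different ridges reach different outputs. Removing known phases from (1) leaves

$$
\tilde y_i=N_{\rm p}^{-1/2}\sum_j\beta_j\,\mathsf e(-ij/N')+\tilde w_i .
$$

Here $\beta_j$ is the channel coefficient times a known phase, and $\beta_j=0$ off the ridge. We number the pilots so that every integer $|i|<N_{\rm p}/2$ occurs.

For a filter $F$ from Lemma 3, define

$$
a_F(i)=\frac{\sqrt{N_{\rm p}}}{N'}\,\hat F(-i/N'),\qquad F^\circ(x)=\sum_{k\in\mathbb Z}F(x+kN').
$$

Every non-zero $a_F(i)$ corresponds to a pilot, since $(\rho-\eta)N'<N_{\rm p}$. Poisson summation and Parseval's identity give

$$
\sum_ia_F(i)\frac{\mathsf e(-ij/N')}{\sqrt{N_{\rm p}}}=F^\circ(j),\qquad\langle a_F,a_G\rangle=\frac{N_{\rm p}}{N'}\int_0^{N'}F^\circ\,\overline{G^\circ}. \tag{15}
$$

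In particular $\|a_F\|\le\Lambda$, by (11).

Let $\mathcal F$ be the family of filters $F_{B,j}$ with $C(B)\le3\vartheta T$ and $|j|\le\Lambda/4$. It has at most $\Lambda2^\Lambda$ members. For each of them, the receiver can compute

$$
y_F\triangleq\sum_ia_F(i)\tilde y_i=\sum_{j\in\mathcal I}F(j)\beta_j+\Xi_F .
$$

The term $\Xi_F$ contains the noise, the ridge points outside $\mathcal I$, and the aliases $j+kN'$ with $k\ne0$. These points have gaps at least one and modulus at least $\Lambda/2$. By (11), given the support, $\Xi_F$ is a centred complex Gaussian variable of variance at most $2\Lambda^2\sigma^2$.

Put $\delta=\Lambda T\sigma$. Let $\mathcal E$ be the event that $|\Xi_F|\le\delta$ for all $F\in\mathcal F$ and $|\beta_j|\le T$ for all $j\in\mathcal I$. A union bound gives $\mathbb P[\mathcal E^{\rm c}]\le e^{-T^2/2+O(T)}$.

*Step 2: the estimator.* Call $\boldsymbol\beta'\in\mathbb C^{\mathcal I}$ *feasible* if $\|\boldsymbol\beta'\|_\infty\le T$ and

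$$
\Big|y_F-\sum_{j\in\mathcal I}F(j)\beta'_j\Big|\le\delta\quad\text{for all }F\in\mathcal F.
$$

Choose a set $S'$ of least cost that supports a feasible vector, breaking ties in a fixed order. Let $\boldsymbol\beta'$ be the feasible vector of least norm supported in $S'$, and output $\beta_0'$. If no feasible vector exists, output $\beta'_0=0$.

Let $S$ be the true support in $\mathcal I$. On $\mathcal E$ the true vector is feasible, so

$$
C(S')\le C(S),\qquad\Big|\sum_{j\in\mathcal I}F(j)(\beta_j-\beta_j')\Big|\le2\delta\quad\text{for all }F\in\mathcal F. \tag{16}
$$

*Step 3: few paths are missed.* Put $C_{\max}=2\vartheta(1-3\eta)T$, and fix an integer $r$ with $3\eta r\ge2A+5$. Let $\mathcal B$ be the event that there exist a set $B\subset\mathcal I$ with $C(B)\le C_{\max}$ and an $r$-element set $E\subset(S\setminus B)\cap[-\Lambda/4,\Lambda/4]$ such that

$$
\Big|\sum_{j\in\mathcal I}F_{(B\cup E)\setminus\{i\},\,i}(j)\,\beta_j\Big|\le2\delta\quad\text{for all }i\in E. \tag{17}
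$$

These filters belong to $\mathcal F$, because adding $r$ points raises the cost by only $O(\log T)$.

Fix $B$ and $E$, and condition on $S$ and on the gains outside $E$. The $i$-th sum in (17) is then a constant plus a multiple of $\beta_i$ alone. By (12), the multiplier has modulus at least $\sigma e^{2\eta T-o(T)}$. A $\mathcal{CN}(0,1)$ variable lies in a given disc of radius $s$ with probability at most $s^2$. So the $r$ conditions are independent, and each has probability at most $e^{-3\eta T}$. Therefore

$$
\mathbb P[\mathcal B]\le2^\Lambda\Lambda^re^{-3\eta rT}\le e^{-4T}.
$$

*Step 4: the error.* Work on $\mathcal E\setminus\mathcal B$, and first suppose $C(S)\le C_{\max}$. The set $E=(S\setminus S')\cap[-\Lambda/4,\Lambda/4]$ has fewer than $r$ points. Otherwise (16) would give (17) for $B=S'$ and any $r$ of them, since the filters in (17) vanish on $S'$.

Apply (16) to $F=F_{(S'\cup E)\setminus\{0\},\,0}$. Apart from $j=0$, only terms with $|j|>\Lambda/4$ remain. By (11) they total at most $2\delta$. Thus (12) gives

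$$
|\beta_0-\beta_0'|\le\frac{4\delta}{|F(0)|}\le\sigma\,e^{C(S)/(2\vartheta)+2\eta T}.
$$

If instead $C(S)>C_{\max}$, then $\sigma^2e^{C(S)/\vartheta+6\eta T}\ge1$. The error is always at most $2T$ on $\mathcal E$. In both cases, since $\vartheta<1$,

$$
|\beta_0-\beta_0'|^2\le4T^2\min\big\{1,\ \sigma^2e^{C(S)/\vartheta+6\eta T}\big\}\le4T^2\sigma^{2\vartheta}e^{6\eta T}e^{C(S)} .
$$

By Cauchy–Schwarz, the event $\mathcal E^{\rm c}\cup\mathcal B$ contributes $O(T^2\sigma^2)$ to the mean squared error. Together with (10), this yields

$$
\mathbb E|\beta_0-\beta_0'|^2\le\mathsf{snr}^{-\vartheta+3\eta+o(1)}
$$

uniformly over grid points. Choosing $\vartheta$ close to $\bar\theta$ and then $\eta$ small completes the proof. ∎

## Appendix D: Proof of Theorem 2

*Upper bound.* Take $T=\log n/(2\theta(1+4\eta))$ and $R$ as in (8). The set $[\![1..n]\!]$ contains $\lfloor n/(2R+1)\rfloor$ disjoint segments of length $2R+1$. Independently for each segment, its centre is active and $Y_R\ge T$ with probability at least $p\,n^{-(1+3\eta)/(1+4\eta)}$. With probability tending to one, this happens for some segment. Lemma 1 then gives

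$$
\sigma_{\min}^2(\mathbf V)\le e^{-2T}=n^{-1/(\theta(1+4\eta))}.
$$

*Lower bound.* Take $0<\vartheta<\theta$ and the parameters of Appendix B, with $T=(1+\eta)\log n/(2\vartheta)$. Centre the row indexes of $\mathbf V$ as in Appendix C, which does not change its singular values.

By (10) and Markov's inequality, with probability tending to one, all $n$ sets $B_j=((S-j)\cap\mathcal I)\setminus\{0\}$ have cost at most $2\vartheta T$. For $j\in S$, let $F_j(x)=F_{B_j,0}(x-j)$, and let $\mathbf U$ be the matrix with rows $a_{F_j}$. By (15),

$$
\mathbf U\mathbf V=\operatorname{diag}(F_j(j))+\mathbf E .
$$

By (12), $|F_j(j)|\ge e^{-(1+\eta)T}$. By (11), the absolute row and column sums of $\mathbf E$ are at most $\Lambda e^{-2T}$, so $\|\mathbf E\|\le\Lambda e^{-2T}$.

By (11) and (15), each absolute row sum of $\mathbf U\mathbf U^{\rm H}$ is at most

$$
\int|F_j|\cdot\sup_x\sum_{j'\in S}|F^\circ_{j'}(x)|\le\Lambda^2 .
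$$

Hence $\|\mathbf U\|\le\Lambda$ and $\sigma_{\min}(\mathbf V)\ge e^{-(1+\eta)T}/(2\Lambda)$ for large $n$. That is,

$$
\sigma_{\min}^2(\mathbf V)\ge n^{-(1+\eta)^2/\vartheta-o(1)} .
$$

Letting $\eta\downarrow0$ and $\vartheta\uparrow\theta$ proves the theorem. ∎

## References

[1] W. Benzine, A. Bemani, N. Ksairi, and D. Slock, "Affine frequency division multiplexing for compressed sensing of time-varying channels," arXiv:2407.02953, 2024.

[2] W. Benzine, A. Bemani, N. Ksairi, and D. Slock, "Models, methods and waveforms for estimation and prediction of doubly sparse time-varying channels," arXiv:2504.13762, 2025.

[3] A. Bemani, N. Ksairi, and M. Kountouris, "Affine frequency division multiplexing for next generation wireless communications," *IEEE Trans. Wireless Commun.*, vol. 22, 2023.

[4] A. Harms, W. U. Bajwa, and R. Calderbank, "Identification of linear time-varying systems through waveform diversity," *IEEE Trans. Signal Process.*, vol. 63, 2015.

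[5] Z. Yang, Y. Shao, F. Hou, and S. Ma, "Delay-Doppler domain channel estimation: What if sparsity is unknown?" arXiv:2605.00049, 2026.

[6] T. Lyu and Y. Shi, "A cancellation mechanism in AFDM radar sensing: Exact Fisher information and delay-Doppler decoupling," arXiv:2606.05084, 2026.

[7] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[8] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[9] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. ACM STOC*, 2015.

[10] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020.

[11] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

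[12] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, vol. 64, 2022.

[13] M. Haikin and R. Zamir, "Analog coding of a source with erasures," in *Proc. IEEE ISIT*, 2016.

[14] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] P. Koosis, *The Logarithmic Integral*, vols. I and II. Cambridge Univ. Press, 1988 and 1992.

[16] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *J. Math. Mech.*, vol. 8, 1959.

[17] S. Jalali, A. Maleki, and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
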